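# Minimax Rates for the Noise Graph of a Nonlinear Gaussian Belief Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the noise precision matrix of a nonlinear Gaussian belief network can be estimated, entry by entry, from $n$ observations in dimension $p$. The network has one standard Gaussian hidden layer and a known activation. The incoming weights of each node and the rows of the precision matrix are bounded in $\ell_1$, and the noise variances are bounded. Suppose that each node, and each pair of nodes with a common parent, has at most $k$ hidden parents in total, and put $N=n/\log p$. For tanh, sign and centered probit units we find the minimax rate, with constants independent of $k$. It is $N^{-1/(2k+2)}$ for fixed $k$, passes through intermediate regimes, and saturates at $(\log\log N/\log N)^2$. For ReLU units and fixed $k\ge2$ it is $N^{-1/(k+2)}$. The lower bounds already hold for deciding whether the graph is empty or has one edge.

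**Keywords:** Belief network; Gaussian graphical model; minimax lower bound; power sums; Markov moment problem.

## 1 Formulation

Let $X\in\mathbb R^p$, $p\ge2$, be generated by one hidden layer:
$$X=B^T\varphi(H)+E_x,\qquad H\sim\mathcal N_q(0,I),\qquad E_x\sim\mathcal N_p(0,\Sigma),\qquad \Omega=\Sigma^{-1}.\tag{1.1}$$
Here $H$ and $E_x$ are independent, and the known function $\varphi$ acts coordinatewise. We observe $n$ independent copies of $X$. The target is $\Omega$, whose nonzero off-diagonal entries are the edges of the graph.

An unfinished manuscript (Anonymous, n.d.) proposes this model, adding sparse noise dependence to the network of Frey and Hinton (1999). Its Theorems 2.1 and 2.2 state an oracle inequality for an $\ell_1$-penalized variational estimator. With $s$ nonzero parameters, the remainder is of order $s/n$, up to logarithms and an unspecified constant. One would like to improve this to a uniform bound of order $\sqrt{s/n}$ on the edge weights. We show that no estimator admits such a bound, and we find the rate that replaces it. This does not contradict bounds on excess risk, or bounds whose constants depend on the true network.

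Write $B_j$ for the $j$th column of $B$ and $\mathrm{pa}(j)$ for its support. The network has *local width* at most $k\in\mathbb N\cup\{\infty\}$ if
$$|\mathrm{pa}(i)\cup\mathrm{pa}(j)|\le k\quad\text{whenever}\quad \mathrm{pa}(i)\cap\mathrm{pa}(j)\ne\emptyset,$$
including the case $i=j$. This holds if $q\le k$, and also if every node has at most $(k+1)/2$ parents. Fix $R>0$ and $A\ge2$. Let $\Theta_k$ consist of all $(B,\Omega)$, with any finite $q$, that have local width at most $k$ and satisfy
$$\max_j\|B_j\|_1\le R,\qquad \max_i\sum_j|\Omega_{ij}|\le A,\qquad \max_j\Sigma_{jj}\le A.$$

Put $N=n/\log p$. Let $m$ be the largest integer with $m^{2m+2}\le N$, so that $m\asymp\log N/\log\log N$. With $\rho=k\wedge m$, define
$$\psi=\psi(N,k)=\frac{1+(k\wedge m^2)-\rho+\rho^2/\log N}{\rho^3\,N^{1/(2\rho+2)}}.\tag{1.2}$$
We prove that $\psi$ is the minimax rate over $\Theta_k$, in the maximum entrywise norm, when $\varphi$ is $\tanh$, $\operatorname{sign}$ or $2\Phi-1$. Here $\Phi$ is the standard normal distribution function. The rate has four regimes.

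| Local width | Order of $\psi$ |
|---|---|
| $k\le\sqrt{\log N}$ | $k^{-3}N^{-1/(2k+2)}$ |
| $\sqrt{\log N}\le k\le m$ | $(k\log N)^{-1}N^{-1/(2k+2)}$ |
| $m\le k\le m^2$ | $(k-m+m/\log m)/m^4$ |
| $k\ge m^2$ | $(\log\log N/\log N)^2$ |

The closest earlier results concern a scalar noise variance. Matias (2002) showed that logarithmic rates arise when the signal law is unknown. For arbitrary bounded signals, Kotekal (2024) used cumulants and moment matching to obtain the sharp rate $\log\log n/\log n$ in absolute error. Our last regime is the square of that rate, so even an arbitrarily wide layer is a strictly weaker confounder than a general bounded signal. Nguyen et al. (2026) obtain faster rates when the signal has an isolated atom.

Wu and Yang (2020) estimate the variance of a $K$-component normal mixture at rate $n^{-1/(2K)}$ for fixed $K$. For $k$ sign units this requires $K=2^k$, and it does not cover tanh or ReLU. Ho and Nguyen (2016) relate slow mixture rates to systems of polynomial equations.

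Chandrasekaran et al. (2012) separate a sparse graph from latent factors under incoherence conditions, and Arora et al. (2012) treat noisy independent component analysis with well-conditioned loadings. Anderson et al. (2014) and Xiao et al. (2026) give lower bounds for the mixing directions when there are many sources. Balanov et al. (2026) study sample complexity as the signal strength tends to zero. Here the weights are nuisance parameters, and our upper and lower bounds for the graph match at every local width.

### 1.1 Objective function

The upper bounds use a minimum distance estimator, for which we make no computational claim. Throughout, $Y=\varphi(H_1)$ has cumulants $\kappa_j$, and $\epsilon=N^{-1/2}$. Positive constants $c,C,N_0$ depend only on $(\varphi,R,A)$ unless stated otherwise, and $N\ge N_0$.

Let $\mathcal V$ consist of the $p^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$. If $Y$ is sub-Gaussian, Minkowski's inequality gives a constant $C_1$ with
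$$\mathbb E(v^TX)^{2l}\le C_1^{2l}\,l!\qquad(v\in\mathcal V,\ l\ge1).$$
Form $G=\lceil48\log p\rceil$ disjoint groups of $n'=\lfloor n/G\rfloor\ge N/100$ observations. Let $\hat\mu_{v,l}$ be the median of the group means of $(v^TX)^l$, and set
$$\mathcal F(B,\Omega)=\max_{v\in\mathcal V}\ \max_{1\le l\le\log_2N}\frac{|\mathbb E_{B,\Omega}(v^TX)^l-\hat\mu_{v,l}|}{(4C_1)^l\sqrt{l!}}.$$
The estimator $(\hat B,\hat\Omega)$ is the first member of a fixed countable dense subset of $\Theta_k$ that minimizes $\mathcal F$ to within $\epsilon$.

By Chebyshev's inequality, a group mean errs by more than $(4C_1)^l\sqrt{l!/n'}$ with probability at most $16^{-l}$. These probabilities sum over $l$ to less than $1/4$. Hoeffding's inequality then shows that the true parameter has $\mathcal F\le10\epsilon$ with probability at least $1-p^2e^{-G/8}\ge1-p^{-4}$. On this event,
$$\big|\mathbb E_{B,\Omega}(v^TX)^l-\mathbb E_{\hat B,\hat\Omega}(v^TX)^l\big|\le21\,\epsilon\,(4C_1)^l\sqrt{l!}\qquad(v\in\mathcal V,\ l\ge1).\tag{1.3}$$
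For $l>\log_2N$, this follows directly from the moment bound.

## 2 Theoretical properties

The definition of $m$ gives
$$m\le N^{1/(2m+2)}\le4m,\qquad \rho\le\log N,\qquad m=o(\log N).\tag{2.1}$$
For finite multisets $S,T\subset[0,\infty)$, define
$$D_j=\sum_{t\in S}t^j-\sum_{t\in T}t^j,\qquad g(t)=\#\{s\in S:s>t\}-\#\{s\in T:s>t\}.$$
Then $D_j=j\int_0^\infty t^{j-1}g(t)\,dt$. When $S$ and $T$ are the squared weights of two scalar networks, their cumulants of order $2j\ge4$ differ by $\kappa_{2j}D_j$. The difference $D_1$ can be offset by the noise variance. The main question is therefore how large $D_1$ can be when the next power sums nearly agree.

**Theorem 2.1.** *Suppose that $Y$ is symmetric, sub-Gaussian and nonconstant. For every $k$ and $N\ge N_0$ there is $\gamma\ge c\,\psi(N,k)$ such that, within $\Theta_k$, every test of*
$$\Omega=I\quad\text{against}\quad\Omega\text{ has exactly one edge, of absolute weight }\gamma$$
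*has worst-case error probabilities summing to at least $0.9$. Consequently every estimator $\tilde\Omega$ satisfies*
$$\sup_{\Theta_k}P\Big(\max_{i\ne j}|\tilde\Omega_{ij}-\Omega_{ij}|\ge\gamma/2\Big)\ge0.45.$$
*Without symmetry, the same holds for $k\ge2$ with $\psi(N,\lfloor k/2\rfloor)$.*

The last statement covers logistic and ReLU units. The lower bounds also apply to models with unknown hidden variances or more layers, since these contain (1.1).

*Proof of Theorem 2.1.* We construct two weight vectors with many equal power sums and hide their variance difference in one edge.

**Part I: Constructing the weights.** Hidden units have integer multiplicities, so ordinary moment matching is not enough. We round a signed measure and then repair its moments. The repair uses the classical extremal solution of Markov's moment problem (Karlin and Studden, 1966; see also Gosse and Runborg, 2008).

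**Lemma 2.2.** *For every integer $r\ge1$ and real $h>0$ there are multisets $S,T\subset[0,1]$, each with at most $r+\lfloor h\rfloor$ elements and with $\sum\sqrt t\le r+h/r$, such that*
$$D_1\ge\frac h{10r^2},\qquad D_j=0\quad(2\le j\le r).$$

*Proof of Lemma 2.2.* Let $P$ be a polynomial of degree at most $r$ with $P(0)=0$ and $|P(t)|\le1+r\sqrt t$ on $[0,1]$. We claim that $|P'(0)|\le10r^2$.

Let $L$ be the maximum modulus on $[-1,1]$ of the odd polynomial $P_1(x)=P(x^2)/x$. Bernstein's inequality gives $|P_1'(x)|\le2rL/\sqrt{1-x^2}$, and hence $|P_1(x)|\le\pi rL|x|$. If $L>0$, the maximum is therefore attained at some $|x|\ge1/(\pi r)$. There $|P_1(x)|\le1/|x|+r\le5r$. Thus $|P'(0)|=|P_1'(0)|\le2rL\le10r^2$.

Give this space of polynomials the norm $\sup_t|P(t)|/(1+r\sqrt t)$. Its dual unit ball is the convex hull of the functionals $P\mapsto\pm P(t)/(1+r\sqrt t)$. The claim therefore yields a finitely supported signed measure $\nu$ on $(0,1]$ with
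$$\int(1+r\sqrt t)\,d|\nu|\le h,\qquad\int t\,d\nu=\frac h{10r^2},\qquad\int t^jd\nu=0\quad(2\le j\le r).$$

Put $g_0(t)=\nu((t,1])$ and $g_1=\lfloor g_0+\zeta\rfloor$, with $\zeta$ uniform on $[0,1)$. Then $g_1(t)=\nu_1((t,1])$ for an integer-valued measure $\nu_1$, and $\mathbb E|\nu_1\{t\}|=|\nu\{t\}|$ for every $t$. Fix $\zeta$ so that $\int(1+r\sqrt t)\,d|\nu_1|\le h$. The positive and negative parts of $\nu_1$ are multisets, each with at most $\lfloor h\rfloor$ elements and $\sum\sqrt t\le h/r$.

Now consider the measurable functions $u:[0,1]\to[-1,1]$ with
$$\int t^ju=\int t^j(g_0-g_1)\qquad(1\le j\le r-1).$$
This set contains $g_0-g_1$ and is weak-* compact, so some member $u$ maximizes $\int u$. Its vector $(\int t^ju)_{0\le j<r}$ lies on the boundary of the convex set of moment vectors of all $[-1,1]$-valued functions. A supporting hyperplane gives a nonzero polynomial $P_2$ of degree less than $r$ with $\int P_2u=\int|P_2|$. Hence $u=\operatorname{sign}P_2$ almost everywhere.

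So $u$ is a sum of at most $r$ functions $\pm1_{[x,y)}$. Each is realized by adding one point of $[0,1]$ to each multiset. The resulting $S,T$ have $g=g_1+u$. Therefore $D_1\ge\int g_0=h/(10r^2)$, and $D_j=j\int t^{j-1}g_0=0$ for $2\le j\le r$. □

**Part II: Bounding the divergence.** The next lemma is the standard Hermite expansion bound, as used by Wu and Yang (2020).

**Lemma 2.3.** *Suppose that $\mathbb Ee^{zU}$ and $\mathbb Ee^{zV}$ are at most $e^{vz^2/2}$ for all real $z$, where $0<v\le1/(2e)$. Suppose also that the moments of $U$ and $V$ of order less than $L$ agree. For an independent standard normal $Z$,*
$$\chi^2(V+Z\,\|\,U+Z)\le9(ev)^L.$$

*Proof of Lemma 2.3.* Relative to the standard normal law, $U+Z$ has density
$$\mathbb Ee^{Ux-U^2/2}=\sum_j\mathbb EU^j\,\mathrm{He}_j(x)/j!.$$
This is at least $e^{-v/2}$ by Jensen's inequality, since $\mathbb EU=0$ and $\mathbb EU^2\le v$. By orthogonality, the divergence is at most $e^{v/2}\sum_{j\ge L}(\mathbb EU^j-\mathbb EV^j)^2/j!$. Cauchy's estimate on $|z|=\sqrt{j/v}$ bounds both $j$th moments in absolute value by $j!(ev/j)^{j/2}$. The $j$th summand is thus at most $4(ev)^j$, and summation gives the result. □

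Put $k_0=k\wedge m^2$. For a small constant $c_1$, choose
$$r=\rho-\Big\lfloor\frac{\rho^2}{2\log N}\Big\rfloor,\qquad h=k_0-r+\frac12,\qquad\tau^2=\frac{c_1}{r}N^{-1/(2r+2)}.$$
Then $\rho/2\le r\le\rho$ and $h\le\rho^2\le4r^2$. Moreover $h$ is at least one sixth of the numerator in (1.2), and $N^{-1/(2r+2)}\ge e^{-1/2}N^{-1/(2\rho+2)}$.

Take $S,T$ from Lemma 2.2. Let $a=(\tau\sqrt t)_{t\in S}$ and $b=(\tau\sqrt t)_{t\in T}$, padded with zeros to length $k_0$. By (2.1), their $\ell_1$-norms are at most $5r\tau\le5\sqrt{c_1}\le R$. Their squared $\ell_2$-norms are at most $5r\tau^2$. Hence
$$\delta:=\kappa_2(\|a\|_2^2-\|b\|_2^2)\quad\text{satisfies}\quad c\,c_1\psi\le\delta\le5\kappa_2r\tau^2\le1.$$
With independent copies $Y_l$ of $Y$ and an independent standard normal $Z'$, define
$$U=\sqrt2\sum_la_lY_l,\qquad V=\sqrt2\Big(\sum_lb_lY_l+\sqrt\delta Z'\Big).$$
Their odd cumulants vanish, and their even cumulants agree through order $2r$. Apply Lemma 2.3 with $L=2r+2$ and $v=Cr\tau^2$. For small $c_1$ we obtain
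$$\chi^2(V+Z\,\|\,U+Z)\le\frac{9(eCc_1)^{2r+2}}N\le\frac1{200N}.\tag{2.2}$$

**Part III: Hiding the edge.** Form $p'=\lfloor p/2\rfloor$ disjoint pairs of nodes, each with its own $k_0$ hidden units. Any remaining node has no parents. Under the null, $\Omega=I$ and both nodes of each pair have weights $a$.

Under the $i$th alternative, both nodes of pair $i$ have weights $b$, and their noise covariance is $I_2+\delta\mathbf1\mathbf1^T$. Its inverse is $I_2-\gamma\mathbf1\mathbf1^T$, where $\gamma=\delta/(1+2\delta)\ge c\psi$. All these parameters belong to $\Theta_k$.

Within a pair, the normalized difference of the coordinates is standard normal and independent of the normalized sum. The sum has the law of $U+Z$ under the null and of $V+Z$ in the altered pair. By (2.2) and independence, the uniform mixture of the alternatives has $n$-sample $\chi^2$-divergence from the null at most
$$\frac{(1+1/(200N))^n-1}{p'}\le\frac{p^{1/200}-1}{p'}\le\frac{p-1}{200p'}\le0.01.$$
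The total variation distance is at most $0.1$, which proves the testing bound. The estimation bound follows by rejecting when $\max_{i\ne j}|\tilde\Omega_{ij}|\ge\gamma/2$.

For asymmetric $Y$, replace each unit by two units with opposite weights. Then apply the argument to $Y_1-Y_2$, with $R/2$ and $\lfloor k/2\rfloor$ in place of $R$ and $k$. □

An upper bound needs an assumption on the activation, since linear units make $\Omega$ unidentifiable.

**Condition 1.** The function $\varphi$ is odd and bounded, and $\kappa_{2j}\ne0$ for all $j\ge1$. The entire function $f(w)=\mathbb E\cosh(\sqrt w\,Y)$ has a unique zero of smallest modulus, and this zero is simple.

Lemma 2.7 verifies this condition for $\tanh$, $\operatorname{sign}$ and $2\Phi-1$.

**Theorem 2.4.** *Under Condition 1, for every $k$, $N\ge N_0$ and $(B,\Omega)\in\Theta_k$, the estimator of Section 1.1 satisfies*
$$P\Big(\max_{i,j}|\hat\Omega_{ij}-\Omega_{ij}|\le C\psi(N,k)\Big)\ge1-p^{-4}.$$
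*On this event, thresholding at $C\psi$ recovers the graph if all its edges have absolute weight greater than $2C\psi$.*

*Proof of Theorem 2.4.* We work on the event (1.3). Fix $v\in\mathcal V$, and let $S,T$ be the multisets of squared nonzero entries of $Bv$ and $\hat Bv$. Each satisfies $\sum\sqrt t\le2R$.

**Part I: Removing the large weights.**

**Lemma 2.5.** *We have $|D_2|\le C\epsilon$. Moreover, there is $x\in[\rho,2\rho]$ such that the power sum differences $D_j^*$ of the elements of $S,T$ smaller than $1/x$ satisfy*
$$|D_1-D_1^*|\le C^\rho\epsilon,\qquad|D_j^*|\le C^\rho\epsilon\,\rho^{-j}\quad(j\ge2).$$

*Proof of Lemma 2.5.* The function $f$ has order at most $1/2$. Hadamard's theorem and Condition 1 give
$$f(w)=\prod_i(1+\lambda_iw),\qquad|\lambda_1|>|\lambda_2|\ge\cdots,\qquad\sum_i|\lambda_i|^{3/4}<\infty.$$
The sums $\Pi_j=\sum_i\lambda_i^j=(-1)^{j-1}j\kappa_{2j}/(2j)!$ are nonzero. The $\ell_1$-bound on the weights implies
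$$\sum_{t\in S\cup T}\sum_i|\lambda_it|^{3/4}\le C,\qquad\text{and hence}\qquad\sum_{t\in S\cup T}\sum_i|\lambda_it|\le C.\tag{2.3}$$

Define
$$M(w)=\mathbb E\cosh(\sqrt w\,v^TX)=e^{wv^T\Sigma v/2}\prod_{t\in S}f(tw),$$
and define $\hat M$ in the same way from the fitted parameter. Both are bounded by $e^{C|w|}$ in modulus. Since $\sqrt{(2j)!}\ge j!$, (1.3) gives $|M-\hat M|\le C\epsilon e^{C|w|}$. Applying Cauchy's estimate to the derivatives, we find that
$$\Lambda(w):=w\Big(\frac{M'}M-\frac{\hat M'}{\hat M}\Big)(w)\quad\text{satisfies}\quad|\Lambda(w)|\le\frac{C\epsilon e^{C|w|}}{|M(w)\hat M(w)|}.\tag{2.4}$$
For $j\ge2$, the $j$th Taylor coefficient $\ell_j$ of $\Lambda$ equals $(-1)^{j-1}\Pi_jD_j$. On a fixed disc $|w|\le2c_0$ we have $|M|,|\hat M|\ge1/2$. Therefore $|\ell_j|\le C\epsilon(2c_0)^{-j}$, and in particular $|D_2|\le C\epsilon$.

We next divide out the factors $\Pi_j$. Choose $J\ge2$ with $\sum_{i\ge2}|\lambda_i/\lambda_1|^J<1$. For $j\ge J$, a geometric series gives
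$$1/\Pi_j=\sum_\xi\sigma_\xi\,\xi^j.$$
The sum is indexed by the finite words $(i_1,\dots,i_d)$ with $d\ge0$ and all letters at least $2$, where
$$\xi=\lambda_1^{-1}\prod_{l=1}^d(\lambda_{i_l}/\lambda_1),\qquad\sigma_\xi=(-1)^d.$$
The numbers $\xi$ are bounded, and $\sum_\xi|\xi|^J<\infty$.

Put $\Lambda_J(w)=\Lambda(w)-\sum_{j<J}\ell_jw^j$, so that $|\Lambda_J(w)|\le C\epsilon|w|^J$ for $|w|\le c_0$. Comparing Taylor coefficients near zero gives
$$\sum_{t\in S}\frac{tw}{1+tw}-\sum_{t\in T}\frac{tw}{1+tw}-D_1w=\sum_{2\le j<J}\frac{\ell_j}{\Pi_j}w^j+\sum_\xi\sigma_\xi\Lambda_J(\xi w).\tag{2.5}$$
On any compact set, the last series converges uniformly after finitely many terms are removed. Thus (2.5) is an identity of meromorphic functions on $\mathbb C$.

For $|w|\le2\rho$, the polynomial on the right and the terms with $|\xi|\le c_0/(2\rho)$ contribute at most $C\epsilon\rho^J$. There are at most $C\rho^J$ other terms. For each of them, (2.3) shows that at most $C\rho^{3/4}$ of the numbers $z=\xi\lambda_it$ have $|z|\ge1/(4\rho)$. Choose $x\in[\rho,2\rho]$ at distance at least $c\rho^{-J}$ from all the corresponding values $1/|z|$.

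On $|w|=x$, the factors $1+zw$ belonging to these $z$ have modulus at least $c\rho^{-J-1}$. The other factors have $|zw|\le1/2$, and hence modulus at least $e^{-2|zw|}$. For each remaining term, (2.3) now gives
$$|M(\xi w)\hat M(\xi w)|\ge e^{-C\rho}\,(c\rho^{-J-1})^{C\rho^{3/4}}\ge e^{-C'\rho}.$$
By (2.4), the function (2.5) is bounded by $C^\rho\epsilon$ on this circle.

No $t$ equals $1/x$, because the empty word and $i=1$ give $z=t$. In the Laurent series on the circle, a fraction $tw/(1+tw)$ with $t>1/x$ contributes only nonpositive powers. The coefficient of $w$ is therefore $D_1^*-D_1$, and that of $w^j$ is $(-1)^{j-1}D_j^*$ for $j\ge2$. Cauchy's estimate finishes the proof. □

**Part II: Bounding the small weights.** We use Newton interpolation, which Wu and Yang (2020) also use to compare moments. Here the nodes are the sign changes of $g$, and every sign change lowers the possible height of $g$ by one.

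**Lemma 2.6.** *If $S$ and $T$ each have at most $k$ elements, then $|D_1^*|\le C\psi$.*

*Proof of Lemma 2.6.* Form $g$ from the elements smaller than $1/x$. We may assume that $g\not\equiv0$. Divide $[0,\infty)$ into the smallest number $d$ of intervals on which $g$ does not change sign. Let $s_1>\dots>s_{d-1}$ be the division points, all at most $1/\rho$, and put $s_i=0$ for $i\ge d$.

Pad the two multisets with zeros to a common size at most $k$, and sort them. Then $g=\sum_l\pm1_{I_l}$, where $I_l$ is the interval between their $l$th largest elements. At every point, all nonzero summands have the same sign. Thus each nonempty $I_l$ lies in one of the $d$ intervals, and each of the $d$ intervals contains some nonempty $I_l$. It follows that
$$d\le k,\qquad\|g\|_\infty\le k+1-d,\qquad\sum_i\sqrt{s_i}\le4R.\tag{2.6}$$
For the last bound, use the upper endpoint of an $I_l$ in the interval immediately above $s_i$. We also have $|g(t)|\le2R/\sqrt t$ and $\int|g|\le8R^2$.

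Set $r=\rho\wedge(d\vee\lceil\rho/2\rceil)$. Either $r\le d$ or $r\le(k+1)/2$, so $\|g\|_\infty\le2(k+1-r)$. Define $Q_j(t)=t\prod_{i<j}(t-s_i)$ for $1\le j\le r$. Expanding the product and using Lemma 2.5 gives
$$\Big|\int Q_jg\Big|\le C^\rho\epsilon\,\rho^{-j-1}.\tag{2.7}$$
The function $Q_rg$ does not change sign on $(s_r,\infty)$, and $|Q_r|\le s_1\cdots s_r$ on $[0,s_r]$. Hence
$$\int|Q_rg|\le\Big|\int Q_rg\Big|+16R^2s_1\cdots s_r.\tag{2.8}$$
The last term vanishes unless $d>r$, which forces $r=\rho=m$. In that case, (2.6) and the arithmetic-geometric mean inequality give $s_1\cdots s_r\le(4R/r)^{2r}$.

For $\omega>0$, let
$$K(t)=\Big(\frac{\sin\omega\sqrt t}{\omega\sqrt t}\Big)^4.$$
This is an average of functions $\cos(y\sqrt t)$ with $|y|\le4\omega$. Comparison of power series shows that, for $j\ge1$,
$$\frac1{j!}\frac{d^j}{dt^j}\cos(y\sqrt t)=\frac{(-y^2)^j}{(2j)!}\,\mathbb E\cos(y\sqrt t\,\zeta_j),$$
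where $\zeta_j$ has density proportional to $(1-u^2)^{j-1}$ on $[-1,1]$. So every divided difference of $K$ of order $j$ on $[0,\infty)$ has modulus at most $(4\omega)^{2j}/(2j)!$.

Newton's formula at the nodes $0,s_1,\dots,s_{r-1}$, with repetitions allowed, reads
$$K(t)=1+\sum_{j=1}^{r-1}\theta_jQ_j(t)+\theta_r(t)Q_r(t),$$
where $\theta_j$ is a divided difference of order $j$. Integrate against $g$ and use (2.7) and (2.8):
$$|D_1^*|\le\int K|g|+C^\rho\epsilon\sum_{j=1}^r\frac{(4\omega)^{2j}}{(2j)!\,\rho^{j+1}}+C\,1_{\{r=m\}}\Big(\frac{C\omega^2}{m^4}\Big)^m.\tag{2.9}$$

Choose $\omega^2=\eta\rho^3N^{1/(2r+2)}$ for a small constant $\eta$. By (2.1), $16\eta N^{1/(2r+2)}\ge1$ once $N_0$ is large. Since $\sum_j\rho^{2j}/(2j)!\le e^\rho$ and $\rho/2\le r\le\rho$, the second term of (2.9) is at most
$$(eC)^\rho(16\eta)^rN^{-1/(2r+2)}\le8^{-\rho}N^{-1/(2\rho+2)}\le\psi.$$
When the third term is present, $\omega^2\le4\eta m^4$. That term is then at most $C(C\eta)^m\le Cm^{-4}\le C\psi$.

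For the first term, the two pointwise bounds on $g$ give
$$\int K|g|\le C\min\{(k+1-r)\omega^{-2},\ \omega^{-1}\}.$$

*Case I: $k\le m^2$.* Put $u=(\rho-r)\log N/\{2(r+1)(\rho+1)\}$. Then $\omega^{-2}=\eta^{-1}\rho^{-3}N^{-1/(2\rho+2)}e^{-u}$ and $\rho-r\le8u\rho^2/\log N$. Hence
$$(k+1-r)e^{-u}\le1+k-\rho+8\rho^2/\log N,$$
and the first term is at most $C\psi$.

*Case II: $k>m^2$.* Now $\omega^2\ge\eta m^4$, so $\omega^{-1}\le Cm^{-2}\le C\psi$. □

Since $\psi\ge\rho^{-3}N^{-1/4}$ and $\rho=o(\log N)$, we have $C^\rho\epsilon\le\psi$ for large $N$. Lemmas 2.5 and 2.6 therefore give
$$\big|\|Bv\|_2^2-\|\hat Bv\|_2^2\big|\le C\psi\tag{2.10}$$
whenever $Bv$ and $\hat Bv$ each have at most $k$ nonzero entries.

**Part III: Returning to the graph.** We claim that $|B_i^TB_j-\hat B_i^T\hat B_j|\le C\psi$ for all $i,j$. For $i=j$, use (2.10) with $v=e_i$. If $i\ne j$ share a parent in both networks, use $v=e_i\pm e_j$ and polarization.

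Otherwise, in one network all the products $z_l$ of the weights from unit $l$ to nodes $i$ and $j$ vanish. The bound on $D_2$ in Lemma 2.5 holds for every $v\in\mathcal V$. Combine it with the identity
$$12x^2y^2=(x+y)^4+(x-y)^4-2x^4-2y^4.$$
It follows that the products in the other network satisfy $\sum z_l^2\le C\epsilon$. For $k=1$ this gives $\sum|z_l|\le CN^{-1/4}\le C\psi$. For $k\ge2$, Hölder's inequality and $\sum|z_l|^{1/2}\le R$ give
$$\sum|z_l|\le\Big(\sum z_l^2\Big)^{1/3}\Big(\sum|z_l|^{1/2}\Big)^{2/3}\le CN^{-1/6}\le C\psi.$$
The last step is immediate for $\rho=2$, and follows from $\psi\ge m^{-3}N^{-1/8}$ for $\rho\ge3$. This proves the claim.

Finally, $\operatorname{Cov}(X)=\kappa_2B^TB+\Sigma$, and (1.3) controls the covariance entries to within $C\epsilon$. Thus every entry of $\hat\Sigma-\Sigma$ has modulus at most $C\psi$. The identity $\hat\Omega-\Omega=\hat\Omega(\Sigma-\hat\Sigma)\Omega$ and the row sum bounds complete the proof. □

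**Lemma 2.7.** *Condition 1 holds for $\varphi=\operatorname{sign}$, $\varphi=2\Phi-1$ and $\varphi=\tanh$.*

*Proof of Lemma 2.7.* In the first two cases, $f(w)$ is $\cosh\sqrt w$ or $\sinh\sqrt w/\sqrt w$. The $\lambda_i$ are then distinct and positive, which suffices.

For tanh, write $\mu_j=\mathbb EY^j$. We need the bounds
$$0.394\le\mu_2\le0.395,\qquad\mu_4\le0.254,\qquad0.186\le\mu_6\le0.187.\tag{2.11}$$
Trapezoidal sums over the nodes $0,\pm\frac12,\dots,\pm4$ give $0.3943$, $0.2530$ and $0.1867$ to four decimals. The omitted nodes contribute less than $2\cdot10^{-5}$.

Theorem 5.1 of Trefethen and Weideman (2014) bounds the error of the full rule with step $h$ by $2L/(e^{2\pi a/h}-1)$. It requires an integrand that is analytic and decays uniformly in $|\operatorname{Im}z|<a$, with absolute integral at most $L$ on each horizontal line there. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, we may take $a=\pi/4$ and $L=e^{\pi^2/32}$. The error is below $1.5\cdot10^{-4}$, which proves (2.11).

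The series for $f(-8)$ alternates, and its terms decrease in modulus after the constant term. Using $\mu_8\le\mu_6$, we obtain
$$f(-8)\le1-4\mu_2+\tfrac83\mu_4-\tfrac{64}{105}\mu_6<0.$$
So $f(-w_1)=0$ for some $w_1\in(0,8)$. Put $\alpha_j=\mu_{2j}w_1^j/(2j)!$, and write
$$f(w_1x)=\sum_j\alpha_jx^j=(1+x)\beta(x),\qquad\beta(x)=1+\sum_{j\ge1}\beta_jx^j.$$
Then $\beta_j=\alpha_{j+1}-\alpha_{j+2}+\cdots\in[0,\alpha_{j+1}]$, and $\beta_1=\alpha_1-1\le0.58$. Therefore
$$\sum_{j\ge1}j\beta_j\le0.58+0.187\sum_{j\ge2}\frac{j\,8^{j+1}}{(2j+2)!}<0.92.$$
In particular $\beta$ has no zero in the closed unit disc. So $-w_1$ is the unique zero of $f$ of smallest modulus, and it is simple.

The coefficients $u_j$ of $x\beta'(x)/\beta(x)$ satisfy $u_j=j\beta_j-\sum_{i=1}^{j-1}\beta_iu_{j-i}$. By induction $|u_j|<1$. Hence
$$\frac{\kappa_{2j}w_1^j}{(2j)!}=\frac{(-1)^{j-1}+u_j}j\ne0.\qquad\square$$

For ReLU units the odd cumulants also carry information, and the exponent changes.

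**Theorem 2.8.** *Let $\varphi(x)=\max(x,0)$, and fix an integer $k\ge2$. The conclusions of Theorems 2.1 and 2.4 hold with $N^{-1/(k+2)}$ in place of $\psi(N,k)$, and with constants that may also depend on $k$.*

*Proof of Theorem 2.8.* **Part I: Lower bound.** On the connected open set $\{a_1<\dots<a_k\}$, consider the map
$$\Psi(a)=\Big(\sum_la_l^j\Big)_{j\in\{1\}\cup\{3,\dots,k+1\}}\in\mathbb R^k.$$
Its Jacobian determinant is a nonzero constant times the Vandermonde determinant times the elementary symmetric polynomial of degree $k-1$. When one coordinate is zero, the last factor is the product of the others and can have either sign.

A continuous injection of a connected open subset of $\mathbb R^k$ into $\mathbb R^k$ has constant orientation. Hence $\Psi(a)=\Psi(b)$ for some $a\ne b$. Their second power sums differ, since the first $k$ power sums determine a multiset of size $k$. Label them so that $\|a\|_2>\|b\|_2$.

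Multiply both vectors by $\tau=c_1N^{-1/(2k+4)}$, and define $\delta,U,V$ as in the proof of Theorem 2.1. Then $\delta\asymp N^{-1/(k+2)}$, and the cumulants of $U,V$ agree through order $k+1$. After subtraction of the common mean, Lemma 2.3 with $L=k+2$ bounds the divergence by $9(C\tau^2)^{k+2}\le1/(200N)$. Part III of that proof applies with $k$ units per pair.

**Part II: Upper bound.** The even moments of $Y$ are rational. Its odd moments are rational multiples of $\mathbb EY=(2\pi)^{-1/2}$. By the moment-cumulant formula, $\kappa_j$ is a polynomial in $\mathbb EY$ with rational coefficients and leading term $(-1)^{j-1}(j-1)!(\mathbb EY)^j$. Since $\pi$ is transcendental, every $\kappa_j$ is nonzero.

Work on (1.3), and suppose that $Bv$ and $\hat Bv$ each have at most $k$ nonzero entries. Pad these entries to vectors $a,b\in\mathbb R^k$. Define $D_j$ and $g$ from the signed weights themselves, so that $D_j=j\int_{\mathbb R}t^{j-1}g$. Cumulants are polynomials in moments, so $|D_j|\le C\epsilon$ for $3\le j\le k+2$. As in (2.6), $g$ has $d-1\le k-1$ sign changes $s_i\in[-2R,2R]$.

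Take $K(t)=\sin(\omega t)/\omega$ with $\omega=N^{1/(2k+4)}$. Direct integration gives $|\int Kg|\le2k/\omega^2$. Newton's formula at $0,0,s_1,\dots,s_{d-1}$ gives
$$K(t)=t+\sum_{j=2}^d\theta_jQ_j(t)+\theta_{d+1}(t)Q_{d+1}(t),\qquad Q_j(t)=t^2\prod_{i\le j-2}(t-s_i),$$
with $|\theta_j|\le\omega^{j-1}\le\omega^k$. Each $|\int Q_jg|$ is at most $C\epsilon$, and $Q_{d+1}g$ does not change sign. Therefore
$$|D_2|\le C(\omega^{-2}+\epsilon\omega^k)\le CN^{-1/(k+2)},$$
which replaces (2.10).

For a pair without a common parent in one of the networks, the fourth cumulants again give $\sum z_l^2\le C\epsilon$ in the other. Thus $\sum|z_l|\le C\sqrt{k\epsilon}\le CN^{-1/(k+2)}$. The rest of Part III of the proof of Theorem 2.4 is unchanged. □

## References

Anderson, J., Belkin, M., Goyal, N., Rademacher, L., and Voss, J. (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In *Conference on Learning Theory*. arXiv:1311.2891.

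Anonymous (n.d.). Untitled manuscript on $\ell_1$-penalized variational estimation of nonlinear Gaussian belief networks.

Arora, S., Ge, R., Moitra, A., and Sachdeva, S. (2012). Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. In *Advances in Neural Information Processing Systems 25*.

Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40(4):1935–1967.

Frey, B. J. and Hinton, G. E. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.*, 11(1):193–213.

Gosse, L. and Runborg, O. (2008). Existence, uniqueness, and a constructive solution algorithm for a class of finite Markov moment problems. *SIAM J. Appl. Math.*, 68(6):1618–1640.

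Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 44(6):2726–2755.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. In *Advances in Neural Information Processing Systems 37*.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.*, 6:271–292.

Nguyen, T., Le, D., Bariletto, N., and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Rev.*, 56(3):385–458.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48(4):1981–2007.

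Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D., and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.
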